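# Identifiability Results for Blind Beamforming with Nonuniform Arrays: From the Sum of the Diversities to Their Product

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a uniform linear array of $M$ antennas and $P$ samples per symbol, every multipath channel with $r$ rays of distinct angles and distinct delays is known to be blindly identifiable if $M+P>2r$. For that receiver the condition is sharp. We show that moving the antennas replaces the *sum* by the *product*, up to a logarithm. For $M,P\ge3$ and almost every linear array, one noise-free snapshot distinguishes all such channels from one another if $(M-2)(P-2)>72\,r\log_2M$. The exceptional set consists of arrays, and no channel in the class is excluded. If the $P$ frequency samples are also placed generically and $M,P\ge8$, then $MP\ge Cr$ suffices for a large absolute constant $C$, which is optimal up to the value of $C$. Both results follow from new rank theorems for Khatri–Rao products, the second of which holds for any number of factors.**

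***Index Terms*—Array signal processing, harmonic retrieval, identifiability, Khatri–Rao product, Kruskal rank, nonuniform arrays.**

## I. Introduction

A blind space-time receiver must recover the transmitted signals, and the angle and delay of each ray, from its antenna outputs alone. With $M$ antennas and $P$ samples per symbol it collects $MP$ numbers per snapshot. How many rays can it be guaranteed to resolve?

Sidiropoulos and Liu [1] answered this question for uniform linear arrays in the model of van der Veen [2]. If the angles are distinct and the delays are distinct, then $M+P>2r$ suffices. Their key lemma says that Kruskal ranks essentially add under the Khatri–Rao product. A similar sum condition holds for harmonic retrieval in any dimension [3].

Later work reached order $MP$ by restricting the channel. The results of [4], [5] hold for almost every choice of angles and delays. The deterministic conditions of [6] must be checked for the channel at hand, and [7] obtains small sampling grids under a separation assumption. Kruskal ranks also multiply when the columns are independently perturbed [8]. The drawback is that the channel is not chosen by the designer.

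One can instead change the sampling set, as in the universal sets of [9], [10]. These do not give a product law for a receiver that takes the same $P$ samples at every antenna. If every sample could be placed independently, a dimension count would suffice [11]. Here, however, $MP$ equations share only $M$ antenna positions, and the channel may have far more than $M$ parameters with which to defeat any choice of them. Ambiguities of nonuniform arrays are intricate even without delays [12].

This paper shows that those $M$ positions are nevertheless enough. Its main contributions are the following.

- A rank theorem for the Khatri–Rao product of a Vandermonde matrix and the steering matrix of almost any array (Theorem 2). It allows order $MP/\log M$ columns, simultaneously for all angles and delays of bounded multiplicity.
- A rank theorem of optimal order $M_1\cdots M_d$ when all $d$ modes are sampled generically, again under bounded multiplicity (Theorem 3).
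- The resulting worst-case identifiability conditions for blind beamforming (Corollaries 1–3).

The results concern noise-free data and known antenna positions. Except in Corollary 3, competing channels must obey the same multiplicity bound as the true one, a restriction that [1] does not need. The constants improve on [1] only for large receivers.

### A. Organization

Section II describes the data model. Section III reviews the algebraic tools. Section IV states the results, and Section V lists what remains open. The proofs are in the Appendix.

### B. Notation

The Khatri–Rao product $\mathbf B\odot\mathbf A$ has columns $\mathbf b_k\otimes\mathbf a_k$. The Kruskal rank $k_{\mathbf A}$ is the largest $k$ such that every $k$ columns of $\mathbf A$ are independent. The *exponential matrix* with positions $x_0,\dots,x_{M-1}\in\mathbb R^e$ and frequencies $\omega_1,\dots,\omega_F\in\mathbb C^e$ has entries $\exp(x_m^T\omega_k)$. The $P\times F$ Vandermonde matrix with generators $b_k$ has entries $b_k^p$, $0\le p<P$.

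A list has *multiplicity at most $\mu$* if no value occurs in it more than $\mu$ times. "Almost every" refers to Lebesgue measure.

## II. Data Model for Blind Beamforming

Let $\rho$ sources reach the array along a total of $r$ rays. Antenna $m$ is at $x_m\in\mathbb R^e$, measured in wavelengths, so $e=1$ for a linear array. Ray $k$ has direction cosines $\theta_k\in\mathbb R^e$, which we call its angle, and delay $\tau_k\in[0,1)$. For incoherent multipath with small delay spread, $N$ snapshots give [1], [2]

$$\mathbf X=(\mathbf B\odot\mathbf A)\,\mathbf C^T,\qquad \mathbf C^T=\mathbf{\Gamma JS},\tag{1}$$

where

$$\mathbf A(m,k)=\exp(j2\pi x_m^T\theta_k),\qquad \mathbf B(p,k)=\exp(-j2\pi f_p\tau_k).$$

The diagonal matrix $\mathbf\Gamma$ holds the path gains, $\mathbf J$ assigns rays to sources, and $\mathbf S$ is the $\rho\times N$ symbol matrix.

We speak of *uniform temporal sampling* when $f_p=p\Delta$ with $0<\Delta\le1$. This is the receiver of [1]. Then $\mathbf B$ is Vandermonde, and distinct delays give distinct generators. Other frequencies are obtained by correlating each symbol interval with $\exp(-j2\pi f_pt)$ and dividing by the pulse spectrum, which is nonzero at almost every $f_p$.

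*Definition 1:* The class $\mathcal C(r,\mu)$ consists of the models (1) with at most $r$ rays such that the pairs $(\theta_k,\tau_k)$ are distinct, the angles and the delays each have multiplicity at most $\mu$, and every column $\mathbf c_k$ of $\mathbf C$ is nonzero. A receiver *identifies* $\mathcal C(r,\mu)$ if any two members with the same $\mathbf X$ have the same set of triples $(\theta_k,\tau_k,\mathbf c_k)$.

The channels considered in [1] have $\mu=1$. If no two rows of $\mathbf S$ are proportional, the triples determine the assignment of rays to sources, and they determine $\mathbf S$ up to the order and scale of its rows.

## III. Background on Valuations and Ax's Theorem

A *valuation* on a field $\mathbb K\supset\mathbb C$ is a map $v:\mathbb K\to\mathbb R\cup\{\infty\}$ that is infinite only at $0$, vanishes on $\mathbb C\setminus\{0\}$, and satisfies

$$v(yz)=v(y)+v(z),\qquad v(y+z)\ge\min(v(y),v(z)).$$

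We use three standard facts [13].

- **(V1)** If exactly one term of a sum has the least valuation, and that valuation is finite, then the sum has the same valuation. In particular, the sum is nonzero.
- **(V2)** Arbitrary real values can be prescribed on finitely many elements that are algebraically independent over $\mathbb C$. Every valuation extends to every larger field.
- **(V3)** The finite values on a subfield of transcendence degree $t$ over $\mathbb C$ span a $\mathbb Q$-vector space of dimension at most $t$.

Let $\mathbb K$ be the fraction field of the complex-valued real-analytic functions on an open box in Euclidean space. Let $\Omega$ be its space of Kähler differentials. This is the $\mathbb K$-vector space generated by symbols $dy$, subject only to $\mathbb C$-linearity and the product rule. Elements with independent differentials are algebraically independent over $\mathbb C$. Each partial derivative $\partial$ defines a linear functional $dy\mapsto\partial y$ on $\Omega$, and these functionals all annihilate

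$$\eta(g):=\frac{d(\exp g)}{\exp g}-dg.$$

The following is the central step in Ax's proof of the functional Schanuel conjecture.

*Theorem 1 ([14]; see [15, Prop. 3.7]):* If the analytic functions $g_1,\dots,g_t$ are linearly independent over $\mathbb Q$ modulo constants, then $\eta(g_1),\dots,\eta(g_t)$ are linearly independent over $\mathbb K$. ■

Ax's theorem has been applied to generic exponents in [16], and tropical methods have been applied to exponential sums in [17]. Our way of constructing a valuation is related to both.

## IV. Main Results

We begin with two elementary lemmas. The first gives the limits against which the results should be measured.

*Lemma 1 (Converse Bounds):* Let $N$ be arbitrary. If $2r>MP$, no receiver identifies $\mathcal C(r,1)$. If $2r\ge M+P$, a uniform linear array with uniform temporal sampling does not identify $\mathcal C(r,1)$. ■

*Lemma 2 (Reduction to Rank):* Suppose $\mathbf B\odot\mathbf A$ has full column rank for every list of at most $2r$ distinct pairs $(\theta_k,\tau_k)$ whose angles and delays have multiplicity at most $2\mu$. Then the receiver identifies $\mathcal C(r,\mu)$ for every $N\ge1$. ■

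Repeated angles and delays must therefore be treated even when the true channel has none. A competitor might, for example, pair the same angles and delays differently.

*Theorem 2:* Let $e,\mu\ge1$ and $M\ge2$, and suppose that

$$M':=M-(e+1)(\mu-1)>0,\qquad P':=P-2(\mu-1)>0.$$

For almost every choice of $M$ positions in $\mathbb R^e$, the following holds. Let $\mathbf A$ be any $M\times F$ exponential matrix with these positions, and let $\mathbf B$ be any $P\times F$ Vandermonde matrix. Suppose that the pairs $(\omega_k,b_k)$ are distinct and that both lists have multiplicity at most $\mu$. If

$$M'P'>4(e+2)(2\mu-1)\,F\log_2M,\tag{2}$$

then $\mathbf B\odot\mathbf A$ has full column rank. ■

*Remark 1:* The hypotheses pass to subsets of columns. Hence almost every linear array satisfies

$$k_{\mathbf B\odot\mathbf A}\ \ge\ \min\left(F,\ \left\lceil\frac{MP}{12\log_2M}\right\rceil-1\right)$$

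for all distinct frequencies and all distinct generators. The general bound of [1] is $\min(F,k_{\mathbf A}+k_{\mathbf B}-1)$. Some restriction on multiplicity is necessary, because $M+1$ columns with a common generator are always dependent.

Lemma 2 now gives the following.

*Corollary 1:* With uniform temporal sampling, almost every array identifies $\mathcal C(r,\mu)$ if the numerical conditions of Theorem 2 hold with $(2r,2\mu)$ in place of $(F,\mu)$. In particular, for $M,P\ge3$, almost every linear array identifies $\mathcal C(r,1)$ for every $N\ge1$ if

$$(M-2)(P-2)>72\,r\log_2M.\tag{3}$$

For $M=P=1024$, condition (3) allows 1450 rays, while the uniform array allows 1023. For $M=2048$ and $P=4096$, the numbers are 10576 and 3071.

The logarithm disappears when every mode is sampled generically. The proof is different and works in any dimension.

*Theorem 3:* For all $d,e,\mu\ge1$ there is a constant $\kappa(d,e,\mu)>0$ with the following property. Let $M_1,\dots,M_d$ be positive integers, each at least $2de\mu(\mu-1)$. For almost every choice of $M_i$ positions in $\mathbb R^e$ for each mode $i$, the product $\mathbf A_1\odot\cdots\odot\mathbf A_d$ of exponential matrices has full column rank whenever

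- the $F$ frequency tuples $(\omega_{1k},\dots,\omega_{dk})$ are distinct,
- the frequencies of each mode have multiplicity at most $\mu$, and
- $F\le\kappa(d,e,\mu)\,M_1\cdots M_d$. ■

The constant given by the proof is explicit but very small. A scalar mode is included by padding its frequencies with zeros. Thus Lemma 2 applies again.

*Corollary 2:* Let $M,P\ge8e\mu(2\mu-1)$. For almost every choice of antenna positions and frequencies $f_p$, the receiver identifies $\mathcal C(r,\mu)$ for every $N\ge1$ if

$$2r\le\kappa(2,e,2\mu)\,MP.$$

By Lemma 1, this order of growth is optimal.

*Remark 2:* The same argument applies to $d$-dimensional harmonic retrieval. On almost every Cartesian grid with all $M_i\ge4d$, the samples distinguish all sums of at most $\frac12\kappa(d,1,2)\prod_iM_i$ damped or undamped exponentials whose frequencies are distinct along each axis. This is a product counterpart of the sum condition in [3].

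With one ray per source and linearly independent symbol sequences, the competitor needs no restriction on multiplicity.

*Corollary 3:* Let $M,P\ge3$ and $(M-2)(P-2)>36(r+1)\log_2M$. For almost every linear array with uniform temporal sampling, every member of $\mathcal C(r,1)$ with $\operatorname{rank}\mathbf C=r$ is identifiable among all models (1) with at most $r$ rays.

The corresponding condition in [1] is $M+P>r+1$.

*Remark 3:* Physical angles and delays are bounded, and a null vector can be normalized. The designs in a bounded box for which the required rank property fails therefore form the projection of a bounded semianalytic set. A set of this kind with measure zero is nowhere dense [18]. Hence the corollaries hold on an open dense set of designs, which includes arbitrarily small perturbations of the uniform one. This gives no bound on sensitivity to noise.

## V. Conclusions

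The additive limit on worst-case blind beamforming is a consequence of uniform sampling. For channels of bounded multiplicity, generic antenna placement raises it to the product of the spatial and temporal diversities, up to a constant and a factor $\log M$. Generic frequency placement removes the logarithm.

We do not know whether the logarithm is needed with uniform temporal sampling, or whether the restriction on competitors can be removed for one snapshot. The sharp constants, and efficient and stable recovery in this range, also remain open.

## Appendix

*Proof of Lemma 1:* Take any linear dependence among at most $2r$ columns with distinct angles and distinct delays. Its support has at least two elements. Split the support into two nonempty parts of size at most $r$, and give all rays one common symbol sequence. This yields two members of $\mathcal C(r,1)$ with the same data.

Any $MP+1$ columns are dependent, which proves the first claim. For the second, let $x_m=mx_1$ and $f_p=p\Delta$. Choose small distinct delays, and angles with $x_1\theta_k=-\Delta\tau_k$. The entries of each column then depend only on $m+p$, so any $M+P$ such columns are dependent. ■

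*Proof of Lemma 2:* Subtract the two representations of $\mathbf X$ and collect equal angle-delay pairs. The resulting columns are independent, so all their coefficients vanish. ■

*Proof of Corollary 3:* Apply Theorem 2 with $e=1$, $\mu=2$ and $F\le r+1$. It shows first that $\mathbf X$ has rank $r$. A competitor must therefore have $r$ independent columns, all in the span of the true ones. Adding one new pair to the true list gives multiplicity at most two, so its column would lie outside that span. Thus the competitor has the true pairs, and hence the true $\mathbf C$. ■

The next two lemmas are used for both theorems. Write $x=(x_{im})$ for the vector of all positions, where $i$ is the mode. In Theorem 2 there is only one such mode.

*Lemma 3:* Suppose that the conclusion of Theorem 2 or 3 fails on a set of positions that is not null. Then there is an open box of positions $x$ on which a counterexample can be chosen with frequencies, generators and null vector $(c_k)$ real-analytic in $x$. The number of columns and the pattern of equalities among frequencies and among generators are constant, and no $c_k$ vanishes.

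*Proof:* Delete the columns with zero coefficient. There are finitely many possible sizes and patterns, so one of them occurs on a set that is not null. For this pattern, the counterexamples together with their positions form a real-analytic subset of an open set in Euclidean space. Such a set is a countable union of analytic manifolds [18]. By Sard's theorem, the projection to $x$ is a submersion at some point of one of them. The implicit function theorem gives an analytic local section. ■

Let $\mathbb K$ be the field of Section III for this box. All the counterexample's parameters are now elements of $\mathbb K$.

*Lemma 4:* For a dense set of rational vectors $a=(a_{im})$, and for every real vector $\xi=(\xi_{im})$, there is a valuation on $\mathbb K$ with

$$v\big(\exp(x_{im}^T\omega_{ik})\big)=\alpha_{ik}^T\xi_{im}+\beta_{ik}^Ta_{im}.\tag{4}$$

Here $\alpha_{ik}\in\mathbb Q^e$ and $\beta_{ik}\in\mathbb R^e$. Equal functions $\omega_{ik}$ receive equal $(\alpha_{ik},\beta_{ik})$, and different functions receive different $\alpha_{ik}$. The vectors $a$ are dense in the whole space of positions, not only in the box.

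*Proof:* Let $V$ be the $\mathbb Q(x)$-span of the entries of all $\omega_{ik}$. Fix a basis of $V$, of size $\sigma$, and write $R_g\in\mathbb Q(x)^\sigma$ for the coordinate vector of $g\in V$. Let $E\subset V$ be the $\mathbb Q$-span of the exponents $x_{im}^T\omega_{ik}$. Choose a $\mathbb Q$-basis $g_1,\dots,g_t$ of $E$ that extends a basis of $E\cap\mathbb C$. We claim that the vectors

$$\left(\frac{d(\exp g_h)}{\exp g_h},\ R_{g_h}\right)\in\Omega\oplus\mathbb K^\sigma,\qquad h=1,\dots,t,\tag{5}$$

are independent over $\mathbb K$.

Consider a relation with coefficients $\lambda_h$. Differentiate the expansions of the $g_h$ in the basis of $V$. Since $\sum\lambda_hR_{g_h}=0$, the form $\sum\lambda_h\,dg_h$ is a combination of the differentials of the coordinates of $x$. So is $\sum\lambda_h\eta(g_h)$. All partial derivatives annihilate the latter form, so it is zero. Since $\eta$ vanishes on constants, Theorem 1 gives $\lambda_h=0$ unless $g_h$ is constant.

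Constants that are independent over $\mathbb Q$ are independent over $\mathbb Q(x)$, as one sees by clearing denominators and comparing coefficients. Their coordinate vectors are therefore independent over $\mathbb Q(x)$, and hence over $\mathbb K$. The remaining $\lambda_h$ vanish too, and the claim follows.

Independence of (5) is expressed by a nonzero minor. Keep the first components fixed and replace the argument $x$ of each $R_{g_h}$ by indeterminates. The minor becomes a nonzero rational function over $\mathbb K$. Thus, for all rational $a$ outside the zero set of a nonzero polynomial:

- the vectors (5) remain independent with $R_{g_h}(a)$ in place of $R_{g_h}$;
- the values $R_\omega(a)$ are defined and distinct for distinct entries $\omega$ of the frequencies.

Such $a$ are dense. Fix one, and choose $\ell\in\mathbb Q^\sigma$ so that the numbers $\ell^TR_\omega(a)$ are still distinct.

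Let $E_a=\{g\in E:R_g(a)=0\}$. The exponentials of a basis of $E_a$ have independent differentials, so they are algebraically independent. By (V2), there is a valuation with $v(\exp g)=\ell^TD_\xi R_g(a)$ on this basis, where $D_\xi$ is the derivative in direction $\xi$. Both sides are $\mathbb Q$-linear functions on $E$, and they agree on $E_a$. Hence, for some $\ell'\in\mathbb R^\sigma$,

$$v(\exp g)=\ell^TD_\xi R_g(a)+\ell'^TR_g(a)\qquad(g\in E).$$

The product rule gives (4), where an entry $\omega$ of a frequency corresponds to the entries $\alpha=\ell^TR_\omega(a)$ and $\beta=\ell^TD_\xi R_\omega(a)+\ell'^TR_\omega(a)$. ■

*Proof of Theorem 2:* Suppose that the theorem fails. Lemma 3 gives identities in $\mathbb K$,

$$\sum_{k=1}^Fc_kA_{mk}b_k^p=0\qquad(0\le m<M,\ 0\le p<P),\tag{6}$$

with $A_{mk}=\exp(x_m^T\omega_k)$. Apply Lemma 4 with all entries of $\xi$ linearly independent over $\mathbb Q$. Extend $v$ to an algebraically closed field $\mathbb L$ on which it is nontrivial. Put $|z|=\exp(-v(z))$ and $\mathcal O=\{z:|z|\le1\}$.

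We will show that most antennas force many coincidences of valuations among nearby generators, while $n$ columns can supply such coincidences for only $O(n)$ antennas.

**Step 1: Resonant antennas.** Let $\Sigma$ be a set of $n$ columns. Let $b^\circ\in\mathbb L$ differ from their generators, and put $u_k=b_k-b^\circ$. Let $\mathbb L_\Sigma$ be the field generated over $\mathbb C$ by the ratios $c_k/c_l$ and $u_k/u_l$ for $k,l\in\Sigma$. Call antenna $m$ *resonant* if there are $k,l\in\Sigma$ with $\omega_k\ne\omega_l$ and

$$v(A_{mk})-v(A_{ml})\in v(\mathbb L_\Sigma\setminus\{0\}).$$

In that case, by (4), the number $(\alpha_k-\alpha_l)^T\xi_m$ lies in the $\mathbb Q$-span of these values and the entries of the differences $\beta_k-\beta_l$, $k,l\in\Sigma$. By (V3), this span has dimension at most $2(n-1)+e(n-1)$. Numbers arising from different antennas are independent over $\mathbb Q$, because $\alpha_k-\alpha_l$ is a nonzero rational vector. Hence

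$$\#\{\text{resonant antennas}\}\le(e+2)(n-1).\tag{7}$$

If all generators in $\Sigma$ coincide, the bound improves to $(e+1)(n-1)$.

Define the rational functions

$$\Phi_m(z)=\sum_k\frac{c_kA_{mk}}{z-b_k}=\frac{Q_m(z)}{\prod_b(z-b)},$$

where the product runs over the distinct generators. If $\Phi_m=0$, its residue at $b_1$ vanishes. By (V1), $m$ is then resonant for the at most $\mu$ columns with generator $b_1$. Thus at least $M'$ antennas have $\Phi_m\ne0$, and we consider only these.

For $\mathcal R\subset\mathbb L$, let $\nu_m(\mathcal R)$ be the number of distinct generators in $\mathcal R$ minus the number of zeros of $Q_m$ in $\mathcal R$, counted with multiplicity. By (6), $\Phi_m$ has degree at most $-P-1$. Therefore

$$\nu_m(\mathbb L)\ge P+1.\tag{8}$$

**Step 2: Regions.** Build a binary tree of subsets of $\mathbb L$, with root $\mathbb L$. A node containing only one distinct generator is a leaf. Otherwise, let $\delta$ be the largest distance between its generators. The first child is the open disc of radius $\delta$ about one of them. The second child is the union of the open discs of radius $\delta$ about those not in the first child.

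By the ultrametric inequality, the children are disjoint subsets of their parent. Moreover, *a point outside a node is equidistant from all points of that node.*

A *region* is a set $\mathcal R=\mathcal U\setminus\mathcal V$, where $\mathcal U$ is a node and $\mathcal V$ is either empty or a proper descendant of $\mathcal U$. Let $\Sigma$ be the set of columns whose generators lie in $\mathcal R$. Choose $b^\circ\in\mathcal V$, or, if $\mathcal V$ is empty, any point of $\mathcal U$ that is not a generator. These choices do not depend on $m$.

**Step 3: If $\nu_m(\mathcal R)\ge2\mu$, then $m$ is resonant for $\Sigma$.** Let $u_+$ and $u_-$ have the largest and smallest absolute values among the $u_k$, $k\in\Sigma$. Let $\Lambda\subset\mathcal O^\Sigma$ be the $\mathcal O$-algebra generated, under entrywise multiplication, by

$$y=(u_k/u_+)_k,\qquad y'=(u_-/u_k)_k.$$

An element $\varepsilon\in\Lambda$ with all $|\varepsilon_k|=1$ is invertible in $\Lambda$. Indeed, it is a root of $\prod_k(T-\varepsilon_k)$, whose constant term is a unit of $\mathcal O$.

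Factor $\Phi_m=\Phi^{\rm in}\Phi^{\rm out}$, where $\Phi^{\rm in}$ collects the linear factors with roots in $\mathcal R$. Its degree is at most $-2\mu$. Hence the residues of $(z-b^\circ)^t\Phi^{\rm in}$ sum to zero for $0\le t\le2\mu-2$, which gives

$$\sum_{k\in\Sigma}\frac{c_kA_{mk}u_k^t}{\Phi^{\rm out}(b_k)}=0\qquad(0\le t\le2\mu-2).\tag{9}$$

Consider a zero or pole $z$ of $\Phi^{\rm out}$. If $z\notin\mathcal U$, then $|b_k-z|=|b^\circ-z|\ge|u_k|$ for all $k\in\Sigma$, and we write

$$b_k-z=(b^\circ-z)\Big(1+\frac{u_k}{b^\circ-z}\Big).$$

If $z\in\mathcal V$, then $|b_k-z|=|u_k|\ge|b^\circ-z|$ for all $k\in\Sigma$, and we write

$$b_k-z=u_k\Big(1+\frac{b^\circ-z}{u_k}\Big).$$

In both cases the last factors form an invertible element of $\Lambda$. After rescaling, (9) therefore becomes

$$\sum_{k\in\Sigma}A_{mk}\,c_ku_k^w\,\varepsilon_k\lambda_k=0\qquad(\lambda\in\mathcal B),\tag{10}$$

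for some integer $w$ and some invertible $\varepsilon\in\Lambda$, where

$$\mathcal B=\{1,\ y,\dots,y^{\mu-1},\ y',\dots,y'^{\mu-1}\}.$$

Partition $\Sigma$ into groups $G$ of equal frequency, and write $A_{mG}$ for the common value of $A_{mk}$ on $G$. On $G$, both $y$ and $y'$ satisfy monic polynomials over $\mathcal O$ of degree at most $\mu$. Also $yy'$ is a scalar in $\mathcal O$. Hence $\mathcal B$ spans the restriction of $\Lambda$ to $G$ as an $\mathcal O$-module, and so does $\varepsilon\mathcal B$. It follows that

$$\gamma_G:=\min_{\lambda\in\mathcal B}v\Big(\sum_{k\in G}c_ku_k^w\lambda_k\Big)=\min_{\lambda\in\mathcal B}v\Big(\sum_{k\in G}c_ku_k^w\varepsilon_k\lambda_k\Big).$$

This number is finite, because the $u_k$ in one group are distinct and nonzero. The first expression shows that each difference $\gamma_G-\gamma_{G'}$ is the valuation of an element of $\mathbb L_\Sigma$.

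Choose $G$ to minimize $v(A_{mG})+\gamma_G$, and choose $\lambda$ to attain the second expression for $\gamma_G$. By (10) and (V1), another group attains the same minimum. Thus $m$ is resonant.

**Step 4: Counting.** We use a centroid decomposition. Consider a region $\mathcal U\setminus\mathcal V$ with $n$ columns and at least two distinct generators.

If $\mathcal V$ is nonempty, let $\mathcal W$ be the last node on the path from $\mathcal U$ to $\mathcal V$ for which $\mathcal W\setminus\mathcal V$ has more than $n/2$ columns. Let $\mathcal W'$ be its child on the path and $\mathcal W''$ its other child. Replace the region by $\mathcal U\setminus\mathcal W$, $\mathcal W'\setminus\mathcal V$ and $\mathcal W''$. If $\mathcal V$ is empty, put $\mathcal W''=\mathcal U$.

If $\mathcal W''$ has more than $n/2$ columns, let $\mathcal Y$ be its lowest descendant with this property, possibly $\mathcal W''$ itself. Replace $\mathcal W''$ by $\mathcal W''\setminus\mathcal Y$ and the two children of $\mathcal Y$, keeping $\mathcal Y$ whole if it is a leaf. Discard empty sets.

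We obtain at most five disjoint subregions that contain all the generators of the region. Each has at most $n/2$ columns or only one distinct generator. The uncovered part contains no generator, so $\nu_m$ of the region is at most the sum of $\nu_m$ over the subregions. Starting from $\mathbb L$, repeat this until every region has one distinct generator.

Let $h_m$ count the split regions with $\nu_m\ge2\mu$. For a fixed $m$, descend from the root and split only such regions. This ends with at most $1+4h_m$ regions, each with $\nu_m\le2\mu-1$. By (8),

$$P'\le4(2\mu-1)h_m.\tag{11}$$

By Step 3 and (7), a split region with $n$ columns is counted for at most $\min(M,(e+2)n)$ antennas. Share this count equally among its columns. The split regions containing a given column have, in increasing order, at least $2,4,8,\dots$ columns. Hence

$$\sum_mh_m\le F\sum_{t\ge1}\min(2^{-t}M,\ e+2)\le(e+2)F\log_2M.$$

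For the last inequality, write $\log_2M=t_0+f$ with $t_0\ge1$ an integer and $0\le f<1$. The terms with $t<t_0$ contribute at most $(e+2)(t_0-1)$. The others contribute at most $2^{1+f}\le2(1+f)$.

Summing (11) over at least $M'$ antennas now contradicts (2). ■

Theorem 3 needs a geometric lemma. A *cell* is an index tuple $q=(m_1,\dots,m_d)$ with $0\le m_i<M_i$. For a nonempty set $J$ of modes, a *$J$-sunflower* is a set of cells whose indices are pairwise distinct in each mode of $J$ and constant in each other mode. Given maps $Z_i:\{0,\dots,M_i-1\}\to\mathbb R^{2e}$, put $Z_J(q)=(Z_i(m_i))_{i\in J}$. Let $D=2de$.

The construction below adapts the sets without large convex holes of Horton [19], Valtr [20], and Bukh, Chao and Holzman [21]. We need a version for Cartesian products that survives deletions.

*Lemma 5:* For all $d,e,L\ge1$ there is an integer $s>L$ such that, for all $M_1,\dots,M_d$, a nonempty open set of tuples $(Z_1,\dots,Z_d)$ has the following properties for every $J$ and every $J$-sunflower $S$.

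1. A nonconstant affine function of $Z_J$ vanishes at no more than $2e|J|$ cells of $S$.
2. If $|S|=s$, there is a cell $q^*$, agreeing with $S$ outside $J$, such that $Z_J(q^*)$ is interior to the convex hull of $Z_J(S\setminus S_0)$ whenever $|S_0|\le L$.

*Proof:* Cells of a $J$-sunflower share no coordinates of $Z_J$, so property 1 holds outside the zero sets of finitely many nonzero determinants. Property 2 is open. It suffices to give one example of property 2.

Number the coordinates $z_1,\dots,z_D$, with $z_i$ belonging to mode $i$ for $i\le d$. For $h\le d$, put $z_h(m)=T_h^m$. Assign the first $2e-1$ primes to the other coordinates of each mode. If coordinate $h$ has prime $p_h$ and $m=\sum_tm_tp_h^t$ in base $p_h$, put

$$z_h(m)=\sum_tm_tT_h^{-t}.$$

The large numbers $T_1,\dots,T_D$ will be chosen in that order. Let $p$ be the largest prime used, and put

$$s=p^{3D}\big((2L+3)D+L+1\big).$$

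Given $S$, process the coordinates of the modes in $J$ in decreasing order of $h$. Each step takes from the current set a *reserve* of more than $L$ cells and a disjoint *kept set*, which becomes the current set. It also imposes a condition on $q^*$. We arrange that:

$(*)$ The value $z_h(q^*)$ strictly separates the values on the kept set from those on the reserve. Its least distance to the reserve, divided by its greatest distance to the kept set, tends to infinity with $T_h$.

For $h>d$, examine the digits $t=0,1,\dots$ in turn. At each digit, keep the cells with the most frequent value. Put those with a larger value on an upper pile and those with a smaller value on a lower pile. Stop at the first digit $t$ at which a cell, with index $m^\circ$, joins a pile that held more than $L$ cells before this digit. The earlier contents of that pile form the reserve. Require the index of $q^*$ to be congruent to $m^\circ$ modulo $p_h^{t+1}$.

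This index first differs from the kept cells at digit $t$. It first differs from each reserve cell at an earlier digit, and in the opposite direction. Thus $(*)$ holds.

There are at most three digits at which a pile first exceeds $L$ or the process stops. At each of them, a fraction at least $1/p$ is kept. At all other digits together, at most $2L$ cells are lost. So $n$ cells leave at least $n/p^3-2L$ kept cells. By the choice of $s$ this always exceeds one, and the process must stop because the indices are distinct.

For $h\le d$, reserve the $L+1$ cells with the largest indices. Remove the next two, with indices $m'<m''$, and keep the rest. The congruences already imposed in this mode have coprime moduli. The current indices agree modulo each of them, so $m''-m'$ is at least their product. By the Chinese remainder theorem, some integer in $[m',m'']$ satisfies all the congruences. Use it as the index of $q^*$. Again $(*)$ holds.

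Each step turns $n$ cells into at least $n/p^3-(2L+3)$, so more than $L$ cells remain at the end. None of these choices depends on the $T_h$.

Now delete $S_0$. Start with a surviving cell of the final kept set, and add one surviving cell from each reserve in increasing order of $h$. We show by induction that $q^*$ is interior to the hull of the chosen cells in the coordinates used so far.

Translate $q^*$ to the origin, and let $Y$ denote the earlier coordinates. By induction, the hull of the earlier cells in these coordinates contains a ball of some radius $\delta>0$ about the origin. Let $\|Y\|\le B$ on all cells. At the first step $Y$ is empty, and we take $\delta=1$, $B=0$. The earlier cells belong to the kept set of step $h$. After a change of sign, they have $-\zeta\le z_h<0$ for some $\zeta$, while by $(*)$ the new cell has $z_h>B\zeta/\delta$ when $T_h$ is large.

Suppose $\lambda^TY+\lambda_0z_h\ge0$ on all these cells. The earlier cells force $\lambda_0\le0$ and $\delta\|\lambda\|\le|\lambda_0|\zeta$. At the new cell we then have

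$$|\lambda_0|z_h\le B\|\lambda\|\le|\lambda_0|B\zeta/\delta.$$

Hence $\lambda_0=0$ and $\lambda=0$, so the origin is interior. There are finitely many choices of $J$, $S$ and $S_0$, so one value of $T_h$ serves for all of them. ■

*Proof of Theorem 3:* Put $L=Dd\mu3^\mu$, take $s$ from Lemma 5, and set

$$\kappa=\frac1{2\,d!\,s^d}.$$

Suppose that the theorem fails. By Lemma 3, the elements

$$t_k(q)=c_k\prod_i\exp(x_{i,m_i}^T\omega_{ik})$$

of $\mathbb K$ satisfy $\sum_kt_k(q)=0$ at every cell $q$. Apply Lemma 4 with $Z_i(m)=(\xi_{im},a_{im})$ in the open set of Lemma 5.

For a set $H$ of columns, write $t_H=\sum_{k\in H}t_k$. Two sets are *tied* at $q$ if their sums have equal finite valuations there. A *$J$-class* is a maximal set of columns with the same frequencies in all modes of $J$. A set is *aligned* if it lies in an $\{i\}$-class for some $i$. Aligned sets, and in particular all $J$-classes, have at most $\mu$ elements.

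Fix the indices outside $J$, and let $H$ lie in one $J$-class. The factors belonging to $J$ are common to all terms of $t_H$. Hence either $t_H$ vanishes at all these cells, or $v(t_H)$ is an affine function of $Z_J$. By (4), different classes give different gradients. Property 1 therefore implies:

$(**)$ Two sets lying in different $J$-classes are tied at no more than $2e|J|\le D$ cells of any $J$-sunflower.

**Step 1: Blocks.** At each cell $q$, begin with the partition of the columns into singletons. As long as two blocks are tied and have an aligned union, merge two such blocks. Call $q$ *null* if all final blocks have sum zero. Otherwise, let $\Psi(q)$ be the least valuation of a block sum, and label $q$ with one column from a block that attains it.

At most half the cells are null. At a null cell, the block containing column 1 is not a singleton. Its first merge joined two tied columns in one of the $d$ single-mode classes of column 1. There are at most $d\mu(\mu-1)/2$ such pairs. Each pair differs in some mode $i$, so by $(**)$ it is tied at no more than $2e$ cells on each line of the grid along that mode. The fraction of null cells is thus at most

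$$\frac{de\mu(\mu-1)}{\min_iM_i}\le\frac12.$$

Since $F\le\kappa\prod_iM_i$, some label $k$ occurs at more than $d!(s-1)^d$ cells. Regard a cell as the set of its $d$ pairs $(i,m_i)$. The Erdős–Rado lemma [22] states that more than $d!(s-1)^d$ sets of size $d$ include $s$ sets whose pairwise intersections all coincide. Hence there is a $J$-sunflower $S$ of $s$ cells, all labeled $k$.

**Step 2: Blocks and classes.** Let $G$ be a $J$-class. We claim that $G$ is a union of blocks at all but $L/2$ cells of $S$.

At an exceptional cell, some block meets $G$ without being contained in it. In the formation of this block, consider the first merge that produced a set not contained in a $J$-class. It joined two tied sets from different $J$-classes. Both are subsets of one single-mode class that meets $G$.

At most $d\mu$ single-mode classes meet $G$. Each contains at most $3^\mu/2$ unordered pairs of disjoint nonempty subsets. By $(**)$, each relevant pair is tied at no more than $D$ cells of $S$. The claim follows.

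**Step 3: A dominant class.** Let $G_0$ be the $J$-class of $k$. Consider a cell $q\in S$ at which $G_0$ is a union of blocks. No two of these blocks are tied, since they would have been merged. One of them attains $\Psi(q)$. By (V1),

$$v(t_{G_0}(q))=\Psi(q)<\infty.$$

For any other $J$-class $G$, we have $v(t_G(q))\ge\Psi(q)$ whenever $G$ is a union of blocks at $q\in S$.

Keep the indices outside $J$ fixed as in $S$. Either $t_G$ vanishes at all such cells, or $v(t_G)-v(t_{G_0})$ is a nonconstant affine function of $Z_J$. By Step 2, this function is nonnegative at all but $L$ cells of $S$. It is therefore strictly positive at the cell $q^*$ of Lemma 5.

The cell $q^*$ does not depend on $G$. Thus $G_0$ is the unique class of least valuation at $q^*$, and (V1) gives $\sum_Gt_G(q^*)\ne0$. This is a contradiction. ■
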